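# Client-Level and Sample-Level CMI in Federated Learning Are Equivalent up to a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mutual information (CMI) bounds for federated learning (FL) contain two terms. One measures what the model reveals about which clients participated, and the other what it reveals about which of their records were used. We ask whether either term controls the other, and prove that each does. For every algorithm and any number of clients with $n$ records each, the client-level CMI lies between $1/n$ and $1/\gamma_n$ times the sample-level CMI, where $1-\gamma_n$ is the squared maximal correlation between a client and its dataset. The factor $1/\gamma_n$ is optimal within a factor of two for every client population. It is exactly optimal under Dirichlet label skew with concentration $\alpha$, where it equals $1+n/\alpha$. The analogous upper bound for ordinary mutual information fails by an unbounded factor. The proof rests on a general principle: two choices of ghost sample have comparable CMIs for all algorithms if and only if their Dirichlet forms are comparable. As an application, we bound the participation gap by the sample-level CMI alone, and determine the best leading coefficient within a factor of $1.7$.

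## 1. Introduction

Federated learning (FL) trains a shared model on records that stay with their owners (McMahan et al., 2017). When clients are sampled from a population, the model can overfit in two ways. It can do better on the training records than on new records of the same clients, and it can do better on the participating clients than on new ones. Yuan et al. (2022) call these differences the *out-of-sample gap* and the *participation gap*.

Information-theoretic analyses assign one complexity term to each gap. Wang, Long and Mao (2025) add a *superclient* to the supersample of Steinke and Zakynthinou (2020). For $K$ clients with $n$ records each, they bound the generalization error by

$$
\sqrt{\frac{2I_{\rm cl}}{K}}+\sqrt{\frac{2I_{\rm sa}}{Kn}}. \tag{1}
$$

Here $I_{\rm cl}$ is the conditional mutual information (CMI) between the model and the bits that select clients, and $I_{\rm sa}$ is the CMI between the model and the bits that select records. Filatrella et al. (2026) tighten this analysis and extend it to deeper hierarchies, again with one term per level.

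An algorithm, however, sees a client only through its records. This suggests a question: *can a model reveal who participated while revealing little about which records were used?* The chain rule does not settle it, because the two terms condition on different variables. We are not aware of earlier work that bounds one term by the other for heterogeneous clients.

We show that one number, the spectral gap $\gamma_n$ of the client population, determines the answer. Our contributions are the following.

- We prove a comparison principle for CMI (cf. Theorem 3.1). An inequality between the Dirichlet forms of two ghost-sample couplings transfers to their CMIs, with the same constant, for every algorithm and every $K$. The converse also holds.
- We deduce that $I_{\rm sa}/n\le I_{\rm cl}\le I_{\rm sa}/\gamma_n$ (cf. Theorem 4.1). For every population, $1/\gamma_n$ cannot be improved by more than a factor of two (cf. Theorem 4.2). Ordinary mutual information admits no such upper bound (cf. Proposition 4.1).
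- We bound the participation gap without any client-level information term (cf. Theorem 5.1), and match the leading coefficient within a factor of $1.7$ (cf. Theorem 5.2).
- We evaluate the constants for standard heterogeneity models (cf. Proposition 6.1). The worst-case ratio $I_{\rm cl}/I_{\rm sa}$ is exactly $1+n/\alpha$ under Dirichlet label skew, but of order $2^n$ when each client holds two labels.

## 2. Preliminaries

**Notations.** All spaces are standard Borel, and logarithms are natural. We write $[K]=\{1,\dots,K\}$ and $\pi(f)=\int f\,d\pi$.

**Federated Learning Problem Setup.** Client distributions $\mu_1,\dots,\mu_K$ on $\mathcal Z$ are drawn independently from a meta-distribution $\mathcal D$. Client $i$ holds a dataset $S_i\sim\mu_i^{\otimes n}$. An FL algorithm is any Markov kernel $P_{W|S}$, where $S=(S_1,\dots,S_K)$. This allows any number of rounds and any aggregation rule. We write $(\mu,X)$ for a generic client and its dataset, and $\pi$ for the law of $X$. We assume that $\pi$ is not a point mass.

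**Generalization Error.** For a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$, let $L_\mu(w)=\mathbb E_{Z\sim\mu}\ell(w,Z)$ and $L_{\mathcal D}(w)=\mathbb E_{\mu\sim\mathcal D}L_\mu(w)$. Let $L_S(w)$ be the average loss on the $Kn$ training records. The generalization error and the participation gap are

$$
\mathcal E_{\mathcal D}=\mathbb E[L_{\mathcal D}(W)-L_S(W)],\qquad
\mathcal E_{PG}=\frac1K\sum_{i=1}^K\mathbb E[L_{\mathcal D}(W)-L_{\mu_i}(W)].
$$

**CMI Framework for FL.** We use the construction of Wang et al. (2025). For $i\in[K]$ and $b\in\{0,1\}$, independently draw a client $\tilde\mu_{i,b}\sim\mathcal D$ and an $n\times2$ array $\widetilde Z^{i,b}$ of i.i.d. records from that client. Independent fair bits $U^{i,b}_j$ pick one record from each row of this array. Independent fair bits $V_i$ pick the participating clients, so that $S_i=\widetilde Z^{i,V_i}_{U^{i,V_i}}$. Write $\widetilde Z^i=(\widetilde Z^{i,0},\widetilde Z^{i,1})$ and $U^i=(U^{i,0},U^{i,1})$. The client-level and sample-level CMIs are

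$$
I_{\rm cl}=I(W;V\mid\widetilde Z,U),\qquad I_{\rm sa}=I(W;U\mid\widetilde Z,V).
$$

**Spectral Gap of a Client Population.** Define

$$
\gamma_n=\inf_{f}\frac{\mathbb E\operatorname{Var}(f(X)\mid\mu)}{\operatorname{Var}f(X)}\in[0,1], \tag{2}
$$

where $f$ ranges over nonconstant elements of $L^2(\pi)$. By truncation, bounded $f$ suffice. Thus $\gamma_n$ is the smallest share of a statistic's variance that arises within clients. Equivalently, $1-\gamma_n$ is the squared maximal correlation of $\mu$ and $X$. Identical clients have $\gamma_n=1$.

Consider the stationary chain $\mu^{(0)},\mu^{(1)},\dots$ that draws $n$ records from the current client and then draws the next client from the posterior given those records. The spectral gap of this Gibbs sampler is $\gamma_n$ (Liu et al., 1994; see Appendix A).

## 3. A Comparison Principle for CMI

We first allow a training set and its ghost to be dependent. Let $Q$ be a coupling of $\pi$ with itself. Draw $\widetilde X_i=(X_{i,0},X_{i,1})\sim Q$ independently for $i\in[K]$, draw independent fair bits $V_i$, and run the algorithm on $S_i=X_{i,V_i}$. Define the CMI and the Dirichlet form of $Q$ by

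$$
\mathsf C(Q)=I(W;V\mid\widetilde X),\qquad
\mathsf D_Q(f)=\tfrac12\,\mathbb E_{(X,X')\sim Q}\big[(f(X)-f(X'))^2\big].
$$

The law of $(S,W)$ is the same for every $Q$. Only the ghosts change.

**Theorem 3.1.** *Let $Q,Q'$ be couplings of $\pi$ with itself, let $c\ge1$, and let $K\ge1$. The following are equivalent.*

*(i) $\mathsf D_Q(f)\le c\,\mathsf D_{Q'}(f)$ for every bounded measurable $f$.*

*(ii) $\mathsf C(Q)\le c\,\mathsf C(Q')$ for every algorithm with $K$ clients.*

Condition (i) concerns second moments for one client. Condition (ii) concerns the joint information about all $K$ bits. The proof exchanges the couplings one row at a time. With the other rows fixed, the part of the CMI that depends on a row's coupling is a positive mixture of Dirichlet forms. This settles $c=1$. For $c>1$, we first replace a random set of ghosts by copies of their training sets, which reduces to $c=1$ and costs the factor $c$ only once.

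**Remark 3.1.** The restriction $c\ge1$ is needed. Let $\pi$ be uniform on $\{0,1\}$ and $Q'=\pi\otimes\pi$. Let $Q$ resample the bit with probability $c\in(0,1)$, so that $\mathsf D_Q=c\,\mathsf D_{Q'}$. If $W$ is the parity of $S$, both CMIs tend to $\log2$ as $K\to\infty$.

## 4. Comparing the Two CMI Terms

Three kinds of coupling connect Theorem 3.1 to FL.

| Coupling | Ghost dataset | Dirichlet form |
|---|---|---|
| $Q_{\rm ind}$ | new client, new records | $\mathsf D_{\rm ind}(f)=\operatorname{Var}f(X)$ |
| $Q_{\rm same}$ | same client, new records | $\mathsf D_{\rm same}(f)=\mathbb E\operatorname{Var}(f(X)\mid\mu)$ |
| $Q_j$ | same client, only record $j$ redrawn | $\mathsf D_j(f)=\mathbb E\operatorname{Var}(f(X)\mid\mu,X_{-j})$ |

The law of total variance and (2) give

$$
\mathsf D_j\le\mathsf D_{\rm ind},\qquad \gamma_n\mathsf D_{\rm ind}\le\mathsf D_{\rm same}. \tag{3}
$$

**Lemma 4.1.** *For every algorithm, $I_{\rm cl}=\mathsf C(Q_{\rm ind})$ and $\mathsf C(Q_{\rm same})\le I_{\rm sa}\le\sum_{j=1}^n\mathsf C(Q_j)$.*

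### 4.1 Main Inequality

**Theorem 4.1.** *For every meta-distribution, all $K,n\ge1$, and every FL algorithm,*

$$
\frac1n\,I(W;U\mid\widetilde Z,V)\;\le\;I(W;V\mid\widetilde Z,U)\;\le\;\frac1{\gamma_n}\,I(W;U\mid\widetilde Z,V).
$$

*Moreover, for all $i\in[K]$ and $j\in[n]$,*

$$
I(W;U_j^{i,V_i}\mid\widetilde Z^i,V_i)\;\le\;I(W;V_i\mid\widetilde Z^i,U^i)\;\le\;\frac1{\gamma_n}\,I(W;U^{i,V_i}\mid\widetilde Z^i,V_i).
$$

*The upper bounds are asserted when $\gamma_n>0$.*

Thus a model leaks at least as much about a client's participation as about any one of its records, and the second term of (1) never exceeds the first. In the other direction, hiding the record selection hides participation, at a cost of $1/\gamma_n$.

**Remark 4.1.** For identical clients, the theorem gives $I_{\rm sa}/n\le I_{\rm cl}\le I_{\rm sa}$. So $I_{\rm cl}$ need not vanish in that case, contrary to the argument given for Corollary 3.2 of Wang et al. (2025). For example, if $K=n=1$ and $W=S$ is a fair bit, then $I_{\rm cl}=\frac12\log2$. The inequality stated in that corollary remains valid, since it is the centralized CMI bound.

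### 4.2 Tightness

For fixed $\mathcal D,n,K$, let $C^*\in[0,\infty]$ be the infimum of the constants $C$ such that $I_{\rm cl}\le C\,I_{\rm sa}$ for all algorithms.

**Theorem 4.2.** *For every $\mathcal D$, $n$ and $K$,*

$$
\max\left\{\frac1{2\gamma_n},\;1+n\Big(\frac1{\gamma_1}-1\Big)\right\}\;\le\;C^*\;\le\;\frac1{\gamma_n}.
$$

*In particular, $C^*<\infty$ if and only if $\gamma_n>0$. If almost every client distribution is atomless, then $W=S$ attains $I_{\rm cl}=I_{\rm sa}/n$.*

The lower bounds use one-round algorithms in which each client sends one number and the server releases one bit.

One might expect an information inequality to require more than a bound on maximal correlation. For $K=1$, the mutual information counterpart of our upper bound is $\gamma_nI(W;S)\le I(W;S\mid\mu)$, that is, $I(W;\mu)\le(1-\gamma_n)I(W;S)$. This is the inequality claimed by Erkip and Cover (1998) and disproved by Anantharam et al. (2013). Theorem 4.1 shows that its CMI counterpart is true. For contrast, we record an elementary example in which no constant repairs the mutual information version.

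**Proposition 4.1.** *For $K=n=1$, there is a meta-distribution with $\gamma_1\ge1/48$ for which $I(W;\mu)/I(W;S\mid\mu)$ is unbounded over binary-valued algorithms.*

### 4.3 Record-Level Privacy

**Corollary 4.1.** *If $\gamma_n>0$ and the algorithm is $\epsilon$-differentially private with respect to replacing one record, then*

$$
I_{\rm cl}\le\frac{Kn\epsilon^2}{8\gamma_n}.
$$

Group privacy gives $Kn^2\epsilon^2/8$, so the corollary is stronger whenever $\gamma_n>1/n$.

**Remark 4.2.** For two balanced labels with Dirichlet concentration $\alpha\ge1$, the corollary is tight within a factor of $16$ as $\epsilon\to0$ (Appendix C.5). The same example shows that the per-client CMI need not decrease with $K$. The first inequality in Lemma 3.2 of Wang et al. (2025) therefore needs a stronger assumption than record-level privacy. Their proof uses a likelihood-ratio bound between arbitrary datasets.

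## 5. Participation Gap Bounds without a Superclient

Throughout this section $\gamma_n>0$. Let

$$
\Delta=\sup_{w,\mu,\mu'}|L_\mu(w)-L_{\mu'}(w)|\le1,
$$

where $\mu,\mu'$ range over the possible clients. Using the chain from Section 2, define

$$
\sigma^2(w)=\sum_{k\ge1}\operatorname{Cov}\big(L_{\mu^{(0)}}(w),L_{\mu^{(k)}}(w)\big),\qquad \sigma=\sup_w\sigma(w).
$$

The terms of this series are nonnegative, and $\sigma^2(w)\le(1/\gamma_n-1)\operatorname{Var}_\mu L_\mu(w)$.

**Theorem 5.1.** *Every FL algorithm satisfies*

$$
|\mathcal E_{\mathcal D}|\le\sqrt{\frac{2I_{\rm sa}}{\gamma_nK}},\qquad
|\mathcal E_{PG}|\le\Delta\sqrt{\frac{2I_{\rm sa}}{\gamma_nK}}, \tag{4}
$$

*and*

$$
|\mathcal E_{PG}|\le2\sigma\sqrt{\frac{I_{\rm sa}}{K\log2}}+\frac{\Delta\,I_{\rm sa}}{\gamma_nK\log2}. \tag{5}
$$

The only algorithm-dependent quantity here is $I_{\rm sa}$, which involves no data from non-participating clients. Both bounds on $\mathcal E_{PG}$ vanish for identical clients, unlike the first term of (1). The next result shows that $\sigma$ is the correct coefficient for each population and loss.

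**Theorem 5.2.** *Suppose that for each $w\in\mathcal W$ some $\bar w\in\mathcal W$ satisfies $\ell(\bar w,\cdot)=1-\ell(w,\cdot)$. For every $\delta\in(0,1)$ there is $b_0>0$, independent of $K$, with the following property. For every $K$ and every $b\in(0,b_0]$, some one-round algorithm has*

$$
I_{\rm sa}\le b\qquad\text{and}\qquad\mathcal E_{PG}\ge(1-\delta)\,\sigma\sqrt{\frac{2b}{K}}.
$$

The assumption holds for the zero-one loss and any class of binary classifiers closed under negation. The leading coefficients in the two theorems are $2\sigma/\sqrt{\log2}$ and $\sqrt2\,\sigma$, whose ratio is below $1.7$.

## 6. Constants for Standard Heterogeneity Models

In the label-skew models below, a record includes a label in $[m]$, and its distribution given the label is the same for all clients. Model (a) is the Dirichlet benchmark of Hsu et al. (2019). Model (c) idealizes the two-shard partition of McMahan et al. (2017), which Wang et al. (2025) use in their experiments.

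**Proposition 6.1.**

*(a) Let the label proportions be $\theta\sim\mathrm{Dir}(a_1,\dots,a_m)$, with $m\ge2$ and $\alpha=\sum_ya_y$. Then*

$$
C^*=\frac1{\gamma_n}=1+\frac n\alpha,\qquad \sigma^2(w)=\frac n\alpha\operatorname{Var}_\mu L_\mu(w).
$$

*(b) Let $\mu=\mathcal N(\theta,s^2I_d)$ with $\theta\sim\mathcal N(0,\tau^2I_d)$. Then $C^*=1/\gamma_n=1+n\tau^2/s^2$ in every dimension.*

*(c) Let each client have uniform labels on a uniformly random two-element subset of $[m]$, with $m\ge3$. Then $\gamma_n=2^{-n}m/(m-1)$, and*

$$
2^{n-1}\,\frac{m-1}{m}\le C^*\le2^n\,\frac{m-1}{m}.
$$

The two benchmarks therefore give very different answers to our question. Take ten labels and $n=100$. Under $\mathrm{Dir}(0.5,\dots,0.5)$, every algorithm satisfies $I_{\rm cl}\le21\,I_{\rm sa}$. With two labels per client, the ratio can exceed $2^{98}$.

Part (a) also shows that, at a fixed small budget $I_{\rm sa}$, the leading coefficient of the worst-case participation gap *grows* like $\sqrt n$. The out-of-sample term of (1) decreases like $1/\sqrt n$.

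## 7. Other Related Literature

**CMI Bounds with Several Levels.** Hellström and Durisi (2022) use task-level and sample-level selection variables in meta-learning. Kavian et al. (2025) study heterogeneity through CMI for a fixed set of clients. The client term of Filatrella et al. (2026) conditions on the two client distributions rather than on their data. It is at most $I(W;V_i\mid\widetilde Z^i,U^i)$, so Theorem 4.1 bounds it too. Haghifam et al. (2020) and Lu et al. (2026) relate CMI to mutual information by varying the number of independent ghosts. We instead vary the dependence between a ghost and the training set.

**Hilbert Space Methods.** The Hilbert space representation of Jensen–Shannon divergence is classical (Fuglede and Topsøe, 2004). The closest proof idea is from communication complexity. Bar-Yossef et al. (2004) bound information from below by Hellinger distances, and Andoni et al. (2010) combine this with Poincaré-type inequalities. Those arguments pass to sums of single-coordinate quantities, which can be much smaller than the joint information. Theorem 3.1 compares the joint informations themselves and loses no constant.

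Comparison of Dirichlet forms is a standard tool for Markov chains (Diaconis and Saloff-Coste, 1993), and our random-subset step is a Shearer-type inequality (see Madiman and Tetali, 2010). The proof of (5) uses the dual norm of Kipnis and Varadhan (1986) and a square-root expansion familiar from transportation-information inequalities (Guillin et al., 2009). The spectra in Proposition 6.1(a,b) are known (Diaconis et al., 2008; Khare and Zhou, 2009). We recompute them for completeness.

## 8. Concluding Remarks

The two CMI terms of FL are equivalent up to constants exactly when the client population has a spectral gap. In that case the sample-level term alone controls generalization to unseen clients. For general populations we determine $C^*$ only within a factor of two, and Theorem 5.2 covers only small information budgets. Our comparison also concerns hypothesis-based CMI. Evaluated CMI would need a different argument, because the observed losses change with the ghost sample.

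---

# Appendix

Appendix A collects the technical tools. Appendices B–E prove the results of Sections 3–6 in order.

## A. Technical Lemmas

We use three standard facts about a finite-valued variable $A$.

- **(F1)** If $A$ and $B$ are independent given $Y$, then $I(W;A\mid Y)\le I(W;A\mid B,Y)$. Indeed, the right side equals $I(W,B;A\mid Y)$.
- **(F2)** If the law of $(W,A)$ given $Y$ depends only on a function $Y'$ of $Y$, then $I(W;A\mid Y)=I(W;A\mid Y')$.
- **(F3)** Fix refining finite partitions $\mathcal P_k$ that generate the Borel sets of $\mathcal W$, and let $[W]_k$ be the cell containing $W$. Then $I([W]_k;A\mid Y)\uparrow I(W;A\mid Y)$, by martingale convergence of the posterior of $A$.

Let $h(a)=-a\log a$, and define

$$
\kappa(a,b)=h\Big(\frac{a+b}2\Big)-\frac{h(a)+h(b)}2,\qquad a,b\ge0.
$$

**Lemma A.1.** *For $a,b\ge0$,*

$$
\kappa(a,b)=\frac12\int_0^\infty\big(e^{-ta/2}-e^{-tb/2}\big)^2\frac{dt}{t^2}
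\qquad\text{and}\qquad
\kappa(a,b)\ge\frac{\log2}2\big(\sqrt a-\sqrt b\big)^2.
$$

*Proof.* The function $\Phi(a)=\int_0^\infty\big(e^{-ta}-1+a(1-e^{-t})\big)t^{-2}dt$ is finite and continuous on $[0,\infty)$. It satisfies $\Phi(0)=\Phi(1)=0$ and $\Phi''(a)=1/a$ for $a>0$. Hence $\Phi=-h$. Substituting this into $\kappa$ cancels the affine terms and gives the identity.

Both sides of the inequality are homogeneous of degree one, so we may assume $a+b=1$. The inequality then reads $h(a)+h(1-a)\le2\log2\,\sqrt{a(1-a)}$, which is the binary entropy bound of Lin (1991). ∎

**Lemma A.2** (Steinke and Zakynthinou, 2020, Theorem 5.1). *If $|g(w,x)-g(w,x')|\le\Delta$ for all $w,x,x'$, then*

$$
\left|\mathbb E\Big[\frac1K\sum_{i=1}^Kg(W,S_i)-\pi\big(g(W,\cdot)\big)\Big]\right|\le\Delta\sqrt{\frac{2\,\mathsf C(Q_{\rm ind})}K}.
$$

The next lemma supplies the algorithms for our lower bounds. Let

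$$
v(f)=\mathbb E\operatorname{Var}\big(f(S_1)\mid\widetilde Z^{1,V_1}\big).
$$

Given this supersample, $S_1$ is independent of the client distribution. The law of total variance therefore gives

$$
v(f)\le\mathsf D_{\rm same}(f). \tag{6}
$$

**Lemma A.3.** *Let $f$ be bounded with $\pi(f)=0$, and put $G=K^{-1/2}\sum_if(S_i)$. For $\eta\in(0,1]$, consider the algorithm that outputs a sign $\xi\in\{-1,1\}$ with $\mathbb E[\xi\mid S]=\tanh(\eta G)$. For every coupling $Q$,*

$$
\mathsf C(Q)=\frac{\eta^2}4\mathsf D_Q(f)+O(\eta^4),\qquad I_{\rm sa}=\frac{\eta^2}2v(f)+O(\eta^4).
$$

*Also $\|\tanh(\eta G)-\eta G\|_2=O(\eta^3)$. The implied constants depend only on $\|f\|_\infty$.*

*Proof.* Hoeffding's inequality bounds every moment of $G$ uniformly in $K$. The last assertion follows from $|\tanh u-u|\le|u|^3/3$.

On $[-1,1]$, put

$$
\varphi(u)=\log2-h\Big(\frac{1+u}2\Big)-h\Big(\frac{1-u}2\Big)=\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)},
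$$

so that $|\varphi(u)-u^2/2|\le u^4$. Let $M=\tanh(\eta G)$, and let $Y$ be the conditioning variable, namely $\widetilde X$ or $(\widetilde Z,V)$. The CMI in question equals

$$
\mathbb E\varphi(M)-\mathbb E\varphi(\mathbb E[M\mid Y])
=\tfrac12\mathbb E\operatorname{Var}(M\mid Y)+O(\eta^4)
=\tfrac{\eta^2}2\mathbb E\operatorname{Var}(G\mid Y)+O(\eta^4).
$$

The $S_i$ are independent given $Y$. Hence $\mathbb E\operatorname{Var}(G\mid Y)=\mathbb E\operatorname{Var}(f(S_1)\mid Y)$, which is $\mathsf D_Q(f)/2$ in the first case and $v(f)$ in the second. ∎

**The Gibbs sampler.** Define $R:L^2(\mathcal D)\to L^2(\pi)$ by $R\psi=\mathbb E[\psi(\mu)\mid X]$. Its adjoint is $R^*f=\mathbb E[f(X)\mid\mu]$. The chain of Section 2 has transition operator $T=R^*R$, and

$$
\mathsf D_{\rm same}(f)=\langle f,(\mathrm{Id}-RR^*)f\rangle. \tag{7}
$$

On mean-zero functions, the positive semidefinite operators $RR^*$ and $T$ have the same norm. By (2) and (7), this norm is $1-\gamma_n$.

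## B. Omitted Proof in Section 3

### B.1 Proof of Theorem 3.1

To see that (ii) implies (i), center $f$, apply Lemma A.3, and let $\eta\to0$.

Now assume (i). By (F3), it suffices to treat finite $\mathcal W$.

**Step 1: the case $c=1$.** Allow the independent rows to have different couplings $Q^1,\dots,Q^K$ of $\pi$ with itself. Then

$$
I(W;V\mid\widetilde X)=H(W\mid\widetilde X)-H(W\mid S).
$$

The last term does not depend on the couplings, since $S\sim\pi^{\otimes K}$.

Fix $i$ and fix the values $y$ of all rows other than $i$. Let $p_w(x)$ be the probability of output $w$ when $S_i=x$ and each other dataset is selected uniformly from its row of $y$. This function depends only on $y$ and the algorithm. When row $i$ equals $(x,x')$, the conditional entropy of $W$ is

$$
\sum_wh\Big(\frac{p_w(x)+p_w(x')}2\Big)
=\sum_w\Big[\frac{h(p_w(x))+h(p_w(x'))}2+\kappa\big(p_w(x),p_w(x')\big)\Big].
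$$

Average over $(x,x')\sim Q^i$. Lemma A.1 and Tonelli's theorem give

$$
\sum_w\pi(h\circ p_w)+\sum_w\int_0^\infty\mathsf D_{Q^i}\big(e^{-tp_w/2}\big)\frac{dt}{t^2}. \tag{8}
$$

The first sum does not depend on $Q^i$. By (i), the second does not decrease when $Q^i$ changes from $Q$ to $Q'$. The law of $y$ is unaffected by this change, so the CMI does not decrease either. Changing all $K$ rows in turn gives $\mathsf C(Q)\le\mathsf C(Q')$.

**Step 2: the case $c>1$.** Put $q=1/c$. Let $Q_{\rm id}$ be the law of $(X,X)$, and let $\bar Q=qQ+(1-q)Q_{\rm id}$. Then $\mathsf D_{\bar Q}=q\,\mathsf D_Q\le\mathsf D_{Q'}$, so Step 1 gives $\mathsf C(\bar Q)\le\mathsf C(Q')$. It remains to prove that $\mathsf C(\bar Q)\ge q\,\mathsf C(Q)$.

For $A\subseteq[K]$, let $\mathsf C_A$ be the CMI when the rows in $A$ have law $Q$ and the others have law $Q_{\rm id}$. For a given algorithm, the CMI is the expectation of a fixed function of $\widetilde X$, so it is linear in the law of $\widetilde X$. Hence $\mathsf C(\bar Q)=\mathbb E_A\mathsf C_A$, where $A$ contains each index independently with probability $q$.

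A row with law $Q_{\rm id}$ reveals its training set, and its selector has no effect. Evaluating all information terms below under $Q^{\otimes K}$, we obtain from (F2), the chain rule and (F1) that

$$
\begin{aligned}
\mathsf C_A&=I(W;V_A\mid V_{A^c},\widetilde X)\\
&=\sum_{i\in A}I\big(W;V_i\mid V_{A^c\cup[i-1]},\widetilde X\big)
\;\ge\;\sum_{i\in A}I\big(W;V_i\mid V_{[i-1]},\widetilde X\big).
\end{aligned}
$$

Averaging over $A$ and applying the chain rule again gives $\mathsf C(\bar Q)\ge q\,\mathsf C(Q)$. ∎

## C. Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

The datasets $X_{i,b}=\widetilde Z^{i,b}_{U^{i,b}}$ are i.i.d. with law $\pi$. The law of $(W,V)$ given $(\widetilde Z,U)$ depends only on these datasets. So (F2) gives $I_{\rm cl}=\mathsf C(Q_{\rm ind})$.

Write $Y^i=\widetilde Z^{i,V_i}$ and $B_{ij}=U_j^{i,V_i}$. The $B_{ij}$ are independent fair bits, independent of $Y$. Given $(\widetilde Z,V)$, the selectors of the non-participating clients are independent of $(W,B)$. Together with (F2), this gives $I_{\rm sa}=I(W;B\mid Y)$.

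For the lower bound, put $B'_{ij}=B_{ij}\oplus B_{i1}$. The first column $B_{\cdot1}$ is independent of $(B',Y)$. Define

$$
X'_{i,b}=\big(Y^i_{j,\,B'_{ij}\oplus b}\big)_{j\in[n]},\qquad b\in\{0,1\}.
$$

The pairs $(X'_{i,0},X'_{i,1})$ are i.i.d. with law $Q_{\rm same}$, and $S_i=X'_{i,B_{i1}}$. By the chain rule and (F2),

$$
I(W;B\mid Y)\ge I(W;B_{\cdot1}\mid B',Y)=\mathsf C(Q_{\rm same}).
$$

For the upper bound, the chain rule over columns and (F1) give

$$
I(W;B\mid Y)\le\sum_{j=1}^nI(W;B_{\cdot j}\mid B_{\cdot,-j},Y).
$$

The variables $(B_{\cdot,-j},Y)$ determine two candidate datasets for each client, which agree outside position $j$. These pairs are i.i.d. with law $Q_j$, and $B_{\cdot j}$ selects between them. By (F2), the $j$-th summand is $\mathsf C(Q_j)$. ∎

### C.2 Proof of Theorem 4.1

By (3) and Theorem 3.1, we have $\mathsf C(Q_j)\le\mathsf C(Q_{\rm ind})$ and $\gamma_n\mathsf C(Q_{\rm ind})\le\mathsf C(Q_{\rm same})$. Lemma 4.1 now gives the first display.

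For the second, note that the law of $W$ given $(\widetilde Z^i,U^i,V_i)$ is $P_{W|S_i}$. Regard this kernel as an algorithm with one client. The upper bound is then the first display with $K=1$. For the same one-client algorithm, (F1) and the preceding proof give

$$
I(W;U_j^{i,V_i}\mid\widetilde Z^i,V_i)\le\mathsf C(Q_j)\le\mathsf C(Q_{\rm ind})=I(W;V_i\mid\widetilde Z^i,U^i).\qquad∎
$$

### C.3 Proof of Theorem 4.2

The upper bound is Theorem 4.1. Suppose that $I_{\rm cl}\le C\,I_{\rm sa}$ for all algorithms, with $C<\infty$. Letting $\eta\to0$ in Lemma A.3 gives

$$
\operatorname{Var}f(X)\le2C\,v(f)\qquad\text{for all bounded }f. \tag{9}
$$

By (6) and (2), this forces $\gamma_n>0$ and $C\ge1/(2\gamma_n)$.

Next take $f(x)=\sum_j\phi(x_j)$ with $\phi$ bounded. For $Z\sim\mu$, put $a=\mathbb E\operatorname{Var}(\phi(Z)\mid\mu)$ and $b=\operatorname{Var}\mathbb E[\phi(Z)\mid\mu]$. Then $\operatorname{Var}f(X)=na+n^2b$ and $v(f)=na/2$. Whenever $a+b>0$, inequality (9) forces $a>0$ and $C\ge1+nb/a$. The supremum of $b/a$ over $\phi$ is $1/\gamma_1-1$.

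Finally, if the client distributions are atomless, all entries of $\widetilde Z$ are almost surely distinct. Then $W=S$ gives $I_{\rm cl}=K\log2$ and $I_{\rm sa}=Kn\log2$. ∎

### C.4 Proof of Proposition 4.1

Give client $c\in\{0,1,\dots\}$ probability $2^{-c-1}$, and let its distribution be uniform on $\{c,c+1\}$. Put $d_c=f(c+1)-f(c)$. Then $\mathsf D_{\rm same}(f)=\frac18\sum_c2^{-c}d_c^2$, and $\pi(\{z\})\le2^{-z}$. By Cauchy–Schwarz,

$$
(f(z)-f(0))^2\le\frac{2^{z/2}}{\sqrt2-1}\sum_{c<z}2^{-c/2}d_c^2.
$$

Multiplying by $2^{-z}$ and summing over $z$ gives

$$
\operatorname{Var}f(X)\le\frac1{(\sqrt2-1)^2}\sum_c2^{-c}d_c^2\le48\,\mathsf D_{\rm same}(f).
$$

Now let $W=\mathbf 1\{S>k\}$ with $k\ge1$. Only client $k$ leaves $W$ undetermined, so $I(W;S\mid\mu)=H(W\mid\mu)=2^{-k-1}\log2$. Also $p=\Pr(W=1)=3\cdot2^{-k-2}$, so $H(W)\ge p\log(1/p)\ge pk\log2$. Therefore

$$
\frac{I(W;\mu)}{I(W;S\mid\mu)}\ge\frac{3k}2-1.\qquad∎
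$$

### C.5 Proof of Corollary 4.1 and Remark 4.2

Under $Q_j$, the chain rule and (F1) give $\mathsf C(Q_j)\le\sum_iI(W;V_i\mid V_{-i},\widetilde X)$. In each summand, the two possible inputs differ in at most one record. Hence the posterior log-odds of $V_i$ lie in $[-\epsilon,\epsilon]$, and the summand is at most $\varphi(\tanh(\epsilon/2))$.

As a function of $\epsilon$, this expression vanishes at zero and has derivative $\frac\epsilon4\operatorname{sech}^2(\epsilon/2)$. It is therefore at most $\epsilon^2/8$. Lemma 4.1 gives $I_{\rm sa}\le Kn\epsilon^2/8$, and Theorem 4.1 proves the corollary.

For the remark, take labels $y\in\{-1,1\}$ with proportions drawn from $\mathrm{Dir}(\alpha/2,\alpha/2)$. Let $f(x)$ be the sum of the labels in $x$. Each client independently releases a sign $\xi_i$ with mean $\tanh(\epsilon f(S_i)/4)$, and $W=(\xi_1,\dots,\xi_K)$. Replacing one record moves the argument of $\tanh$ by at most $\epsilon/2$, and $u\mapsto\log(1\pm\tanh u)$ is $2$-Lipschitz. So the local algorithms and the overall algorithm are $\epsilon$-differentially private.

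Here $\operatorname{Var}f(X)=n(n+\alpha)/(\alpha+1)$. The CMI adds over the independent clients, and Lemma A.3 with one client gives, as $\epsilon\to0$,

$$
\frac{I_{\rm cl}}K=\frac{\epsilon^2\,n(n+\alpha)}{64(\alpha+1)}+O(\epsilon^4).
$$

By Proposition 6.1(a), the ratio of the upper bound to $I_{\rm cl}$ tends to $8(1+1/\alpha)\le16$. The per-client CMI is positive and does not depend on $K$. ∎

## D. Omitted Proofs in Section 5

Fix a regular conditional law of $\mu$ given $X$, supported on the possible clients. Put

$$
\psi_w(\mu)=L_\mu(w)-L_{\mathcal D}(w),\qquad g_w=R\psi_w.
$$

Then $\pi(g_w)=0$, $|g_w|\le\Delta$, and $|g_w(x)-g_w(x')|\le\Delta$. Since $W$ and $\mu_i$ are independent given $S_i$,

$$
\mathcal E_{PG}=-\frac1K\sum_{i=1}^K\mathbb E\,g_W(S_i). \tag{10}
$$

Summing a Neumann series on mean-zero functions gives

$$
\sigma^2(w)=\sum_{k\ge1}\langle\psi_w,T^k\psi_w\rangle=\langle g_w,(\mathrm{Id}-RR^*)^{-1}g_w\rangle.
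$$

By (7) and Cauchy–Schwarz, with equality at a multiple of $(\mathrm{Id}-RR^*)^{-1}g_w$,

$$
\sigma(w)=\sup\big\{\pi(fg_w):\ f\in L^2(\pi),\ \mathsf D_{\rm same}(f)\le1\big\}. \tag{11}
$$

By density, bounded centered $f$ suffice in (11).

### D.1 Proof of Theorem 5.1

Apply Lemma A.2 first to $g(w,x)=\frac1n\sum_j\ell(w,x_j)$, whose oscillation is at most one, and then to $g(w,x)=g_w(x)$. Since $\mathsf C(Q_{\rm ind})\le I_{\rm sa}/\gamma_n$, this proves (4).

For (5), work under $Q_{\rm same}$ and put $J_i=I(W;V_i\mid\widetilde X_i)$. By (F1), the chain rule and Lemma 4.1,

$$
\sum_iJ_i\le\mathsf C(Q_{\rm same})\le I_{\rm sa}. \tag{12}
$$

Fix $i$. The law of $(W,S_i)$ need not be absolutely continuous with respect to $P_W\otimes\pi$. Let $r_w(x)$ be the density of its absolutely continuous part, and let $\beta$ be the mass of its singular part.

For a cell $A\in\mathcal P_k$ with $P_W(A)>0$, put $p_A(x)=\Pr(W\in A\mid S_i=x)$. For $w\in A$, put $r^k_w=p_A/P_W(A)$. By data processing and Lemma A.1,

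$$
J_i\ge\sum_{A}\mathbb E_{Q_{\rm same}}\kappa\big(p_A(X),p_A(X')\big)
\ge\log2\int\mathsf D_{\rm same}\Big(\sqrt{r^k_w}\Big)\,dP_W(w). \tag{13}
$$

The $r^k$ are the densities of the joint law along a filtration that generates the product $\sigma$-field. Such densities converge almost everywhere, under the reference measure, to the density of the absolutely continuous part (Durrett, 2019, Section 4.3). Thus $r^k\to r$ almost everywhere under $P_W\otimes\pi$. Both marginals of $Q_{\rm same}$ are $\pi$, so Fatou's lemma gives

$$
\int\mathsf D_{\rm same}(\sqrt{r_w})\,dP_W\le\frac{J_i}{\log2}. \tag{14}
$$

Since $\pi(r_w^k)=1$, inequalities (3) and (13) also give

$$
1-\int\pi\Big(\sqrt{r^k_w}\Big)^2dP_W\le\frac{J_i}{\gamma_n\log2}.
$$

The functions $\sqrt{r^k_w}$ have unit norm in $L^2(\pi)$, so they are uniformly integrable. Hence $\pi(\sqrt{r^k_w})\to a_w:=\pi(\sqrt{r_w})\le1$ for almost every $w$. Bounded convergence and $\int\pi(r_w)\,dP_W=1-\beta$ yield

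$$
\beta+\int\operatorname{Var}_\pi(\sqrt{r_w})\,dP_W=1-\int a_w^2\,dP_W\le\frac{J_i}{\gamma_n\log2}. \tag{15}
$$

Write $\sqrt{r_w}=a_w+u_w$. Using $\pi(g_w)=0$ and (11),

$$
|\pi(g_wr_w)|=\big|2a_w\pi(g_wu_w)+\pi(g_wu_w^2)\big|
\le2\sigma\sqrt{\mathsf D_{\rm same}(\sqrt{r_w})}+\Delta\operatorname{Var}_\pi(\sqrt{r_w}).
$$

The singular part contributes at most $\Delta\beta$ to $|\mathbb E\,g_W(S_i)|$. Integrate over $w$, and apply Jensen's inequality, (14) and (15):

$$
|\mathbb E\,g_W(S_i)|\le2\sigma\sqrt{\frac{J_i}{\log2}}+\frac{\Delta J_i}{\gamma_n\log2}.
$$

Averaging over $i$ and using (10), (12) and Jensen's inequality proves (5). ∎

### D.2 Proof of Theorem 5.2

If $\sigma=0$, a constant algorithm suffices. Otherwise (11) provides $w$ and a bounded centered $f$ with

$$
\mathsf D_{\rm same}(f)\le1,\qquad\pi(fg_w)\ge(1-\delta/3)\sigma.
$$

Each client sends $f(S_i)$. The server draws $\xi$ as in Lemma A.3, with $\eta=(1-\delta/3)\sqrt{2b}$. It outputs $\bar w$ if $\xi=1$ and $w$ otherwise.

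By Lemma A.3 and (6), $I_{\rm sa}\le\eta^2/2+O(\eta^4)$, which is at most $b$ for small $b$. Since $g_{\bar w}=-g_w$, we have $g_W=-\xi g_w$. Put $G'=K^{-1/2}\sum_ig_w(S_i)$. Then $\|G'\|_2\le1$ and $\mathbb E[GG']=\pi(fg_w)$. By (10) and Lemma A.3,

$$
\sqrt K\,\mathcal E_{PG}=\mathbb E[\tanh(\eta G)\,G']=\eta\,\pi(fg_w)+O(\eta^3).
$$

For small $b$, this is at least $(1-\delta/3)^3\sigma\sqrt{2b}\ge(1-\delta)\sigma\sqrt{2b}$. The implied constants depend only on $f$, so the threshold $b_0$ does not depend on $K$. ∎

## E. Omitted Proof in Section 6

### E.1 Proof of Proposition 6.1

In each case we compute the spectrum of $T$.

**(a)** Given the label counts $N$, the posterior of $\theta$ is $\mathrm{Dir}(a+N)$. The range of $T$ consists of polynomials of degree at most $n$ in $\theta_1,\dots,\theta_{m-1}$. For a monomial $\theta^b$ of degree $k\le n$, the Dirichlet and multinomial moment formulas give

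$$
\mathbb E[\theta^b\mid N]=\frac{N^b+\text{lower-degree terms}}{\prod_{l=0}^{k-1}(n+\alpha+l)},
\qquad
\mathbb E[N^b\mid\theta]=\theta^b\prod_{l=0}^{k-1}(n-l)+\text{lower-degree terms}.
$$

So $T$ is triangular on these polynomials, and its nonzero eigenvalues are

$$
\lambda_k=\prod_{l=0}^{k-1}\frac{n-l}{n+\alpha+l},\qquad0\le k\le n.
$$

The eigenvalue $\lambda_0=1$ is simple, and the next largest is $\lambda_1=n/(n+\alpha)$. Hence $1/\gamma_n=1+n/\alpha=1+n(1/\gamma_1-1)$, and the bounds of Theorem 4.2 coincide.

The function $\psi_w$ is centered and affine in $\theta$, so $T\psi_w=\lambda_1\psi_w$. Since $\sum_{k\ge1}\lambda_1^k=n/\alpha$, the formula for $\sigma^2(w)$ follows.

**(b)** Put $\lambda=n\tau^2/(n\tau^2+s^2)$. One step of the chain maps $\theta$ to $\lambda\theta$ plus independent $\mathcal N(0,(1-\lambda^2)\tau^2I_d)$ noise. This is the Ornstein–Uhlenbeck kernel, for which Hermite polynomials of total degree $k$ have eigenvalue $\lambda^k$. So $1/\gamma_n=1+n\tau^2/s^2$, and the bounds of Theorem 4.2 again coincide.

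**(c)** With probability $1-2^{1-n}$, both labels appear in the dataset and identify the client. Otherwise the dataset shows one uniformly chosen label of the pair, and the posterior is uniform over the pairs containing that label. Thus

$$
T=(1-2^{1-n})\,\mathrm{Id}+2^{1-n}M,
$$

where $M$ is the walk from a pair to one of its labels and back to a pair.

The walk $M$ has the same nonzero eigenvalues as the walk from a label to a pair and back to a label. The latter stays in place with probability $1/2$ and otherwise moves to a uniformly chosen different label. Its nontrivial eigenvalue is $\frac12-\frac1{2(m-1)}$. Therefore

$$
\gamma_n=2^{1-n}\cdot\frac m{2(m-1)}=2^{-n}\,\frac m{m-1},
$$

and Theorem 4.2 gives the bounds on $C^*$. ∎
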